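# Exploration Bounds the Dimension and Entropy of Multi-Agent Q-Learning Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth Q-Learning converges in every $N$-player game once the exploration rate $T$ exceeds $\delta(N-1)$, where $\delta$ is the influence bound of the game. With less exploration it can cycle or be chaotic.

We determine how complex it can become. Put $\kappa=\delta(N-1)/(2T)$. In every finite game and at every positive exploration rate, the attractor of Q-Learning has box dimension at most $\kappa^2$ and topological entropy at most $T\kappa^2/4$. Neither bound depends on the number of actions. Convergence to a unique equilibrium is the special case in which the dimension is below one.

Finally, we show that both bounds are optimal, constants included, as $\kappa\to\infty$. The dimension bound is attained asymptotically for every number of players. With many players, it is attained by chaotic attractors that survive perturbation of the payoffs.

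## 1 Introduction

Exploration stabilises multi-agent learning. Hussain, Belardinelli and Piliouras [1] proved that Q-Learning reaches a unique equilibrium in any game if every exploration rate exceeds $\delta(N-1)$. They also observed that so much exploration can be costly, and that agents may earn more when learning does not converge. They closed by calling for a quantitative account of the trade-off between exploration and exploitation.

Such an account has to describe learning below the threshold. There the known results are mostly negative. Learning can be chaotic [6]. Simulations of random games show attractors of high dimension, which Galla and Farmer [7] identify as an obstacle to predicting play. Since the state space has dimension $\sum_k(n_k-1)$, where $n_k$ is the number of actions of agent $k$, it is conceivable that a large game becomes arbitrarily complicated as soon as convergence fails. We therefore ask:

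> *How complex can Q-Learning be, in an arbitrary game, at a given rate of exploration?*

**Main Contribution.** We answer this for two standard measures of complexity. The *dimension* of the attractor counts the degrees of freedom that survive in the long run. The *topological entropy* is the rate at which the dynamics produces information. Their worst-case values are
$$
(1+o(1))\Big(\frac{\delta(N-1)}{2T}\Big)^2\qquad\text{and}\qquad(1+o(1))\,\frac{\delta^2(N-1)^2}{16\,T}
$$
as $\delta(N-1)/T\to\infty$. The upper bounds hold with no error term, for every game and every $T>0$.

The upper bounds in fact depend only on the variance of the rewards. For payoffs in $[0,1]$, the dimension is at most $(N-1)/(4T^2)$. So $T>\sqrt{N-1}/2$ forces convergence in every such game, where the condition of [1] can require $T>N-1$. It also follows that agents who accept average regret $\varepsilon$ confine the dynamics to a set of dimension polylogarithmic in the number of actions.

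**Related Work.** The closest work is [1], which builds on Melo's uniqueness theorem [2]. Later papers refine the convergence condition for network games [3, 4] and give spectral thresholds for logit fixed points [5]. These results concern the regime in which the attractor is a point. Outside it, attractor dimensions have been studied by simulation in random games [7, 8]. Without exploration, learning can approximate arbitrary dynamical systems [9]. Cheung and Piliouras [10] study how full-dimensional volume evolves in payoff space. We know of no earlier bound on dimension or entropy at arbitrary exploration rates that is independent of the number of actions.

The passage from volume contraction to dimension is classical [11, 12]. Our contribution to the upper bound is the volume estimate. At a rest point it is closely related to the eigenvalue inequality for 2-summing operators [13], and the normalisation in its proof is borrowed from operator scaling [14]. The lower bounds adapt the unbiased bases of Wocjan and Beth [15], replace agents by populations as in [16], and use the link between quantised feedback and entropy from control theory [17].

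Section 2 sets up the model. Section 3 states the results. Section 4 constructs the extremal games, and the Appendix proves the upper bounds.

## 2 Preliminaries

### 2.1 Game Model

There are $N\ge2$ agents. Agent $k$ has $n_k$ actions and a mixed strategy $x_k\in\Delta_k$. We write $\Delta=\prod_k\Delta_k$ and $n=\sum_kn_k$. Action $i$ earns agent $k$ the reward $r_{ki}(s_{-k})$ against the pure profile $s_{-k}$. Its expectation when the opponents draw independently from $x$ is $r_{ki}(x)$.

**Definition 1 (Influence Bound [1, 2]).** The influence bound $\delta$ is the largest change in any $r_{ki}(s_{-k})$ that one opponent can cause by switching action.

**Definition 2 (Reward Variance).** The reward variance of agent $k$ is
$$
\sigma_k^2=\max_i\ \max_{x\in\Delta}\ \operatorname{Var}_{s\sim x}\,r_{ki}(s_{-k}).
$$

The Efron–Stein inequality gives $\sigma_k^2\le(N-1)\delta^2/4$. If payoffs lie in $[0,1]$, then also $\sigma_k^2\le1/4$.

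### 2.2 Learning Model

With exploration rates $T_k>0$, the Q-Learning dynamics on the interior of $\Delta$ is
$$
\frac{\dot x_{ki}}{x_{ki}}=r_{ki}(x)-\langle x_k,r_k(x)\rangle-T_k\big(\ln x_{ki}-\langle x_k,\ln x_k\rangle\big).\tag{1}
$$
Its rest points are the Quantal Response Equilibria (QRE). It is the image of the following flow $\phi^t$ on $\mathbb R^n$:
$$
\dot y_{ki}=r_{ki}(x)-T_ky_{ki},\qquad x_{ki}=\frac{e^{y_{ki}}}{\sum_je^{y_{kj}}}.\tag{2}
$$

Rewards are bounded. So for large $R$, the cube $K_R=[-R,R]^n$ is forward invariant and absorbs every bounded set. The set $\tilde{\mathcal A}=\bigcap_{t\ge0}\phi^t(K_R)$ is then compact, connected and invariant.

**Definition 3 (Attractor).** The attractor $\mathcal A\subset\Delta$ is the image of $\tilde{\mathcal A}$ under $y\mapsto x$.

The set $\mathcal A$ attracts every compact subset of the interior of $\Delta$. It therefore contains every compact invariant subset of the interior, and the unstable manifold of every QRE.

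### 2.3 Dimension, Entropy and Hyperbolicity

If $\mathcal C(r)$ is the least number of sets of diameter at most $r$ that cover $X$, the (upper box) *dimension* of $X$ is
$$
\dim X=\limsup_{r\to0}\frac{\ln\mathcal C(r)}{\ln(1/r)}.
$$
Let $\mathcal C(r,t)$ be the least number of trajectories needed to approximate every trajectory in $X$ to within $r$ up to time $t$. The *topological entropy* is
$$
h(X)=\lim_{r\to0}\limsup_{t\to\infty}\frac{\ln\mathcal C(r,t)}t.
$$

The lower bounds use three known results.

- **(F1)** A compact hyperbolic set persists under $C^1$-small perturbations, with the same number of expanding directions. The new set is conjugate to the old one for maps and orbit equivalent to it for flows. Hyperbolic attractors remain attractors [18].
- **(F2)** A transitive hyperbolic attractor of a $C^2$ flow is the $\omega$-limit set of Lebesgue almost every point of its basin [19].
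- **(F3)** For every $q\ge1$, some compactly supported diffeomorphism of $\mathbb R^{q+2}$ has a solenoid attractor derived from the doubling map of the $q$-torus [20]. This attractor is transitive and hyperbolic, with $q$ expanding directions.

## 3 Learning with Limited Exploration

Throughout, $T>0$ is a lower bound on the exploration rates, and
$$
\kappa=\frac{\delta(N-1)}{2T},\qquad D=\frac{N-1}{N\,T^2}\sum_k\sigma_k^2.
$$
By Section 2.1, $D\le\kappa^2$ always, and $D\le(N-1)/(4T^2)$ for payoffs in $[0,1]$.

### 3.1 Bounded Complexity through Arbitrary Exploration

**Theorem 1.** *In every finite game, Q-Learning with exploration rates $T_k\ge T$ satisfies*
$$
\dim\mathcal A\le D\le\kappa^2,\qquad h(\mathcal A)\le\frac{TD}4\le\frac{T\kappa^2}4.
$$

*Proof Sketch.* The full proof is in the Appendix. We follow a $d$-parameter family of nearby trajectories.

**Step 1: Sensitivity and Fisher information.** Each $y_{ki}$ is a discounted sum of expected rewards. By a Cramér–Rao argument, its sensitivity to the parameters is controlled by the discounted Fisher information of the opponents' past play.

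**Step 2: Growth of volume.** The Fisher information of agent $k$'s present play is a covariance of these sensitivities under $x_k$. It involves an average over actions, not a sum, so the number of actions drops out. We conclude that $d$-dimensional volumes grow at exponential rate at most $T(\sqrt{Dd}-d)$.

**Step 3: Covering.** This rate is negative for $d>D$, which bounds the dimension. It never exceeds $TD/4$, which bounds the entropy. ∎

Almost the same bounds hold in discrete time, and the steps need not be small.

**Proposition 1.** *Let $0<\alpha T_k<1$ for all $k$. For the update $y_{ki}\leftarrow(1-\alpha T_k)y_{ki}+\alpha r_{ki}(x)$, the attractor has dimension at most $D'=\sum_k\sigma_k^2/T^2$ and entropy at most $\alpha TD'/4$ per step.*

### 3.2 Convergence, Regret and Prediction

A connected set of dimension less than one is a point. This gives the first consequence.

**Corollary 1.** *If $D<1$, the QRE is unique and every interior trajectory converges to it. In particular, this holds if $T>\delta(N-1)/2$, or if payoffs lie in $[0,1]$ and $T>\sqrt{N-1}/2$.*

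The first condition, which also follows from a direct contraction argument, contains Theorem 1 of [1].

The second consequence compares what exploration costs with what it buys.

**Corollary 2.** *Suppose payoffs lie in $[0,1]$ and every agent has at most $\bar n\ge2$ actions. With $T_k=\varepsilon/\ln\bar n$, every agent has long-run average regret at most $\varepsilon$, and*
$$
\dim\mathcal A\le\frac{(N-1)\ln^2\bar n}{4\varepsilon^2}.
$$

*Proof.* By (1), $\frac d{dt}\ln x_{ki}\ge r_{ki}-\langle x_k,r_k\rangle-\varepsilon$. So the regret against action $i$ up to time $t$ is at most $\varepsilon t-\ln x_{ki}(0)$. The dimension bound is Theorem 1. ∎

The third consequence concerns prediction. An observer knows the game and the exploration rates, but not the initial condition. At each time $j/\nu$, for $j=1,2,\dots$, the observer picks a uniformly random agent and sees one action drawn from its current strategy.

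**Corollary 3.** *There are forecasts $\hat x(j)$, each based only on earlier observations, such that for every interior initial condition*
$$
\limsup_{J\to\infty}\frac1J\sum_{j\le J}\mathbb E\,\frac1N\sum_kD_{KL}\big(x_k(j/\nu)\,\|\,\hat x_k(j)\big)\le\frac{T\kappa^2}{4\nu}.
$$

Thus $\kappa^2/(4\varepsilon)$ observed actions per memory time $1/T$ suffice to track the whole population with long-run average error $\varepsilon$.

### 3.3 The Bounds are Optimal

**Theorem 2.** *For every $\varepsilon>0$ there is $\kappa_0$ such that the following holds for all $\kappa\ge\kappa_0$ and $T>0$. In each part all agents explore at rate $T$, and the game has influence bound at most $2\kappa T/(N-1)$.*

1. *For every $N\ge2$, some $N$-player polymatrix game has $\dim\mathcal A\ge(1-\varepsilon)\kappa^2$.*
2. *For all sufficiently large $N$, some two-action game has a transitive hyperbolic attractor with at least $(1-\varepsilon)\kappa^2$ expanding directions, and hence at least that dimension. It is the $\omega$-limit set of almost every point of an open set, and it persists under small changes of the payoffs.*
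3. *For all sufficiently large $N$, some two-action game has $h(\mathcal A)\ge(1-\varepsilon)T\kappa^2/4$.*

In part 1 the dimension comes from an unstable manifold. Part 2 shows that it can also be seen in the long-run behaviour of typical trajectories.

### 3.4 Discussion of Results

Complexity does not jump to the size of the game when convergence is lost. In the worst case the dimension grows like $T^{-2}$ and the entropy like $T^{-1}$.

The results have limits. Dimension and entropy are exponents, and the prefactors in our covering estimates depend on the game. The analysis uses expected rewards, as in [1], and does not cover sampling noise. Parts 2 and 3 of Theorem 2 need many agents, and the invariant set in part 3 is not attracting. We do not know whether the entropy constant is optimal for a fixed number of agents.

## 4 Extremal Games

All three constructions use many orthonormal bases whose mutual inner products are nearly as small as possible. For an odd prime $p$, put
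$$
d=p^2,\qquad\mu=\frac{(1+p^{-1/2})^2}p,\qquad L_p=\frac{\mu d}{1-1/p}=(1+o(1))\,p.
$$

**Lemma 1.** *There are $p$ orthonormal bases of $\mathbb R^d$ such that $|\langle v,v'\rangle|\le\mu$ whenever $v$ and $v'$ belong to different bases.*

*Proof.* Let $\chi$ be the quadratic character of $\mathbb F_p$. We have $\sum_u\chi(u)=0$ and $\sum_u\chi(u-a)\chi(u-b)=p\mathbf 1_{a=b}-1$. Hence the matrix
$$
H_{au}=\frac{\chi(u-a)+p^{-1/2}}{\sqrt p}
$$
is orthogonal. Index coordinates by $(u,w)\in\mathbb F_p^2$. For each slope $\theta\in\mathbb F_p$, the vectors $\mathbf 1[w=\theta u+b]\,H_{au}$, with $a,b\in\mathbb F_p$, form an orthonormal basis $\mathcal B_\theta$. Lines of different slopes meet in one point, which gives the bound. ∎

### 4.1 Any Number of Agents

*Proof of Theorem 2, part 1.* Let $p$ be the largest prime with $L_p<\kappa$. By the prime number theorem, $d/\kappa^2\to1$ as $\kappa\to\infty$.

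Put $\delta=2\kappa T/(N-1)$. Agent $k$ has the $2d$ actions $\pm v$, where $v\in\mathcal B_{k\bmod p}$. Write $l\sim k$ if $l\not\equiv k\pmod p$, and set
$$
r_{kv}(s_{-k})=\frac\delta{2\mu}\sum_{l\sim k}\langle v,s_l\rangle.
$$
Each opponent contributes a term in $[-\delta/2,\delta/2]$, so the influence bound is at most $\delta$.

The subspace of vectors $y_{kv}=\langle v,g_k\rangle$, with $g_k\in\mathbb R^d$, is invariant under (2), and the map $y\mapsto x$ embeds it in $\Delta$. On it, $\mathbb Es_l=g_l/d+O(|g_l|^2)$. The linearisation at the uniform QRE is therefore
$$
\dot g_k=-Tg_k+\frac\delta{2\mu d}\sum_{l\sim k}g_l.
$$
Every agent has at least $(N-1)(1-1/p)$ neighbours, so the adjacency matrix has an eigenvalue at least that large. The linearisation thus has $d$ eigenvalues that are at least $T(\kappa/L_p-1)>0$. The unstable manifold lies in $\mathcal A$, so $\dim\mathcal A\ge d$. ∎

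*Remark.* Let $N=2$ and let $d$ be the order of a Hadamard matrix. The standard basis and the Hadamard basis give $\mu=d^{-1/2}$, and the same argument yields $\dim\mathcal A\ge d$ whenever $\kappa^2>d$. Together with Theorem 1, this shows that $\delta/(2\sqrt d)$ is the exact exploration threshold for dimension $d$ in two-player games.

### 4.2 Chaotic Attractors

We first turn vector fields into games.

**Lemma 2.** *Let $F:\mathbb R^m\to\mathbb R^m$ be smooth, with $|\partial_jF_i|\le L/m$ for some $L<\kappa$. Let $U\subset\mathbb R^m$ be bounded and $\eta>0$. For all large $N$ there is a two-action game with influence bound at most $2\kappa T/(N-1)$ and the following property. Q-Learning at rate $T$ has an exponentially attracting invariant copy of $\mathbb R^m$. On it, in the time variable $Tt$, the vector field is $\eta$-close in $C^1(U)$ to $-z+F(z)$.*

*Proof.* The actions are $\pm1$. Form $m$ groups of $q=\lfloor N/m\rfloor$ agents. Any remaining agents have zero rewards and no influence. For agent $k$ in group $i$, let $\bar s^{(k)}\in[-1,1]^m$ list the average actions of the groups, computed without $k$. For a small $\beta>0$, set
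$$
r_{k,\pm}(s_{-k})=\pm T\beta F_i(\bar s^{(k)}/\beta).
$$
The influence bound satisfies $\delta\le2TL/(m(q-1))$. This is below $2\kappa T/(N-1)$ for large $N$.

Put $w_k=\frac12\ln(x_{k,+}/x_{k,-})$. The mean action of $k$ is $\tanh w_k$, and $\dot w_k=r_{k,+}(x)-Tw_k$. For $k$ and $k'$ in one group, the two expected rewards are values of the same function at profiles that differ in one entry. They therefore differ by at most $\frac\delta2|w_k-w_{k'}|$. For large $N$, differences within groups decay at rate at least $T/2$. The coordinates of the remaining agents decay at rate $T$.

So the subspace on which $w_k=\beta z_i$ throughout group $i$, and the remaining coordinates vanish, is invariant and exponentially attracting. On it, $r_{k,+}(x)/(T\beta)$ is a tensor Bernstein polynomial of $F_i(\cdot/\beta)$, evaluated at $\tanh(\beta z)$. As $N\to\infty$ it converges in $C^1(U)$ to $F_i(\beta^{-1}\tanh\beta z)$. As $\beta\to0$, this converges in $C^1(U)$ to $F_i(z)$. Choose $\beta$ first, and then $N$. ∎

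Now let $m=p^3$, and let $v_1,\dots,v_m$ be all the vectors of Lemma 1. Their Gram matrix is $pP$, where $P$ is the orthogonal projection onto a $d$-dimensional subspace $E\subset\mathbb R^m$, and $P_{ii}=d/m$. Define
$$
M=\frac{pP-\mathrm{Id}}{p-1}.
$$
Then $M$ acts as $1$ on $E$ and as $-1/(p-1)$ on $E^\perp$. Its diagonal is zero, and $|M_{ij}|\le\mu/(p-1)=L_p/m$.

*Proof of Theorem 2, part 2.* Choose $p$ as in part 1, and take the diffeomorphism of $\mathbb R^{d-2}$ given by (F3) with $q=d-4$. It preserves orientation, so it is smoothly isotopic to the identity. It is therefore the time-one map of a time-periodic vector field.

Supply the time variable by an attracting limit cycle in $\mathbb R^2$, and cut the resulting field off far away. This gives a smooth compactly supported field $f$ on $E\cong\mathbb R^d$. It has a transitive hyperbolic attractor with $d-4$ expanding directions.

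Let $F(z)=Mz+\eta_0f(Pz)$. For small $\eta_0>0$ this satisfies the hypothesis of Lemma 2. The field $-z+F(z)$ is the product of $\eta_0f$ on $E$ and a linear contraction on $E^\perp$, so it has the same attractor.

By Lemma 2 and (F1), the attractor appears on the invariant subspace of a game. All transverse directions contract, so it is a hyperbolic attractor of the full dynamics. It contains its unstable manifolds, so its dimension is at least $d-4$. The remaining claims follow from (F1) and (F2). ∎

### 4.3 Maximal Entropy

The flow in part 2 is slow, so its entropy is small. To reach $T\kappa^2/4$ we must stretch about $\kappa^2/4$ directions at rate $T$ and fold all of them back. The stretching alone uses almost all the available influence. We make the folding cheap by running each direction at its own length scale.

*Proof of Theorem 2, part 3.* Fix a large period $\tau$, and let $Q=\lfloor e^\tau/4\rfloor-1$. Below, the constants $C$ and $\rho$ may depend on $\tau$ but not on $p$. The linear field $-z+2Mz$ acts as $1$ on $E$ and as $-\lambda$ on $E^\perp$, where $\lambda=1+2/(p-1)\in(1,2]$. Let $\Lambda=\operatorname{diag}(1,-\lambda)$.

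**Step 1: One horseshoe.** Let $c\in\mathbb C$, with $\frac12\le|c|\le\frac32$, be a clock obeying
$$
\dot c=-\lambda c+g(c),\qquad g(c)=\lambda\frac c{|c|}+\frac{2\pi i}\tau c.
$$
Its modulus tends to $1$, and its phase $t=\frac\tau{2\pi}\arg c\in[0,\tau)$ advances at unit speed.

Let $\gamma(t)$ be a smooth path on the unit circle of $\mathbb R^2$, equal to $(1,0)$ near $t=0$ and to $(0,1)$ near $t=\tau$. For $a=1,\dots,Q$, the $a$-th *tube* is the set of pairs $(c,\zeta)$, with $\zeta\in\mathbb R^2$, such that
$$
\|e^{-\Lambda t}\zeta-a\gamma(t)\|_\infty\le\tfrac14.
$$
Since $\|\gamma\|_\infty\ge1/\sqrt2$, the tubes are uniformly separated at each phase. Let $\Omega$ be their union. On the $a$-th tube, define $u(c,\zeta)=ae^{\Lambda t}\dot\gamma(t)$.

Along $\dot\zeta=\Lambda\zeta+u(c,\zeta)$, the vector $e^{-\Lambda t}\zeta-a\gamma(t)$ is constant during each period. The return map to phase zero is therefore
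$$
(a+\xi_1,\ \xi_2)\longmapsto\big(e^\tau\xi_1,\ e^{-\lambda\tau}(a+\xi_2)\big),\qquad\|\xi\|_\infty\le\tfrac14.
$$
It maps the $Q$ squares onto disjoint horizontal strips. As $Q+1\le e^\tau/4$, each strip crosses every square. This is an affine horseshoe, conjugate to the full shift on $Q$ symbols, and its orbits stay in the interior of $\Omega$.

There is $\rho>0$ such that any two points of $\Omega$ satisfy
$$
|u(c,\zeta)-u(c',\zeta')|\le C|c-c'|+C\,\mathbf 1\big[\,|\zeta-\zeta'|\ge\rho\,\big].\tag{3}
$$
Indeed, $u$ is bounded, so only nearby points matter. Two nearby points either both have phase near $0$ modulo $\tau$, where $u=0$, or lie in the same tube, where $u$ is a smooth function of $c$ alone.

**Step 2: Superposing $d$ horseshoes.** Use the inner product $\frac1m\sum_iz_iz_i'$ and the norm $\|z\|_1=\frac1m\sum_i|z_i|$ on $\mathbb R^m$. The projection $P$ has constant diagonal. So each entry of a uniformly random unit vector of $E$, or of $E^\perp$, exceeds $b$ in absolute value with probability at most $2e^{-b^2/2}$. By a union bound, $E$ and $E^\perp$ have orthonormal bases $(e_j)$ and $(f_j)$ whose entries are at most $b=3\sqrt{\ln m}$ in absolute value. Every coordinate in these bases is $b$-Lipschitz with respect to $\|\cdot\|_1$.

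For $1\le j\le d$, let $\zeta_j$ be the coordinates of $z$ along $(e_j,f_j)$. Let $c$ be its coordinates along $(f_{d+1},f_{d+2})$. On the set
$$
\Omega^*=\{z:(c,2^j\zeta_j)\in\Omega\text{ for all }j\le d\},
$$
define $\Phi(z)$ to have $c$-component $g(c)$, $\zeta_j$-component $2^{-j}u(c,2^j\zeta_j)$, and no other components.

Take $z,z'\in\Omega^*$. A sum of distinct powers of two is at most twice its largest term, so
$$
\sum_j2^{-j}\,\mathbf 1\big[\,2^j|\zeta_j-\zeta_j'|\ge\rho\,\big]\le\frac2\rho\max_j|\zeta_j-\zeta_j'|.
$$
With (3), this gives
$$
\|\Phi(z)-\Phi(z')\|_\infty\le Cb\Big(|c-c'|+\max_j|\zeta_j-\zeta_j'|\Big)\le C\ln p\,\|z-z'\|_1.
$$
Extend each entry of $\Phi$ to $\mathbb R^m$ with the same Lipschitz constant.

Consider the field $-z+2Mz+\Phi(z)$. On $\Omega^*$, its return map to phase zero is the product of $d$ rescaled horseshoes and a contraction. So the return map has a hyperbolic set conjugate to the full shift on $Q^d$ symbols. The field is smooth near the orbits of this set.

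**Step 3: Passing to a game.** Mollify $\Phi$. This preserves the Lipschitz bound and changes the field arbitrarily little in $C^1$ near those orbits. The map $F(z)=2Mz+\Phi(z)$ then satisfies
$$
|\partial_jF_i|\le\frac{2L_p+C\ln p}m.
$$
Let $p$ be the largest prime with $2L_p+C\ln p<\kappa$. Then $d=(1+o(1))\kappa^2/4$.

By Lemma 2 and (F1), the hyperbolic set persists in the Q-Learning dynamics of a game, with return times at most $(\tau+1)/T$. Hence
$$
h(\mathcal A)\ge\frac{Td\ln Q}{\tau+1}.
$$
Since $\ln Q/(\tau+1)\to1$ as $\tau\to\infty$, choosing $\tau$ and then $\kappa_0$ large completes the proof. ∎

## 5 Conclusion

The ratio $\delta(N-1)/T$, which [1] used to guarantee convergence, controls Q-Learning at every exploration rate. It determines, with asymptotically exact constants, how many degrees of freedom the dynamics can sustain and how much information it can produce per memory time. Two natural next steps are to extend the bounds to sampled rewards and to find the optimal entropy for two-player games.

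## Appendix

### Growth of Volumes

The proofs use $\sigma_k^2$ only as an upper bound on variances. We may therefore assume that every $\sigma_k$ is positive, and let any artificial values tend to zero at the end. In this Appendix, $C$ denotes constants that may depend on the game but not on time.

**Lemma 3.** *Let $\omega_1\ge\dots\ge\omega_n$ be the singular values of the Jacobian $\partial\phi^t(y)$. For all $y$, all $t\ge0$ and all $0\le d\le n$,*
$$
\omega_1\cdots\omega_d\le C\exp\big(Tt(\sqrt{Dd}-d)\big).
$$

*Proof.* Let $d\ge1$. Take an $n\times d$ matrix $V(0)$ with orthonormal columns, and put $V(t)=\partial\phi^t(y)V(0)$. It suffices to bound $\det(V^\top V)^{1/2}$.

Write $v_{ki}(t)\in\mathbb R^d$ for the rows of $V(t)$. Let $I_l(t)$ be the covariance matrix of $v_{ls_l}$ when $s_l\sim x_l(t)$. This is the Fisher information of agent $l$'s action. Differentiating (2) gives
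$$
\dot v_{ki}=-T_kv_{ki}+\operatorname{Cov}_{s\sim x}\Big(r_{ki}(s_{-k}),\ \sum_{l\ne k}v_{ls_l}\Big).\tag{4}
$$

**Step 1: Sensitivity.** Put $a=T\sqrt{D/d}$. Define positive definite matrices $W_l$ by
$$
\dot W_l=(a-2T)W_l+\frac1aI_l,\qquad W_l(0)=(\min_k\sigma_k)^{-2}\,\mathrm{Id},\tag{5}
$$
and let $W=\sum_lW_l$. We claim that at all times
$$
v_{ki}v_{ki}^\top\preceq\sigma_k^2\,(W-W_k).\tag{6}
$$

This holds at time zero because $|v_{ki}(0)|\le1$. Fix $\xi\in\mathbb R^d$, and put $w=\langle\xi,v_{ki}\rangle$ and $J=\sum_{l\ne k}\xi^\top I_l\xi$. The actions are independent, so $J$ is the variance of $\sum_{l\ne k}\langle\xi,v_{ls_l}\rangle$. By (4) and Cauchy–Schwarz,
$$
\frac d{dt}w^2\le-2Tw^2+2|w|\sigma_k\sqrt J\le(a-2T)w^2+\frac{\sigma_k^2}aJ.
$$
By (5), the function $\sigma_k^2\,\xi^\top(W-W_k)\xi$ solves the corresponding differential equation. Comparison proves (6).

**Step 2: A potential.** Put $b=1-2/N\ge0$, and define $\Psi(t)>0$ by
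$$
\Psi^2=\min_{\det G=1}\Big(b\,\|GWG^\top\|_F^2+\sum_l\|GW_lG^\top\|_F^2\Big).
$$
The minimum is attained because the $W_l$ are positive definite. As a function of $(W_l)$, $\Psi$ is monotone in the semidefinite order and homogeneous of degree one. It is therefore continuous in $t$.

Fix a time, and change coordinates in $\mathbb R^d$ by a minimiser $G$. This preserves (5), (6) and all determinants. Now vary $G$ by $e^{\epsilon X}$, with $X$ symmetric and of trace zero. The first-order condition is
$$
bW^2+\sum_lW_l^2=\frac{\Psi^2}d\,\mathrm{Id}.
$$
Also, $\sum_lW_l^2-W^2/N=\sum_l(W_l-W/N)^2\succeq0$. Hence, in operator norm,
$$
\Big(1-\frac1N\Big)\|W\|^2\le\frac{\Psi^2}d.\tag{7}
$$

**Step 3: Its derivative.** Fix $l$, and put $A=bW+W_l$ and $B=W-W_l$. Both are positive definite, and
$$
A+B=2(1-1/N)W\preceq\beta\,\mathrm{Id},\qquad\beta=2(1-1/N)\|W\|.
$$
It follows that
$$
B^{1/2}AB^{1/2}\preceq\beta B-B^2\preceq\frac{\beta^2}4\,\mathrm{Id}.
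$$
By (6), each $v_{li}$ equals $\sigma_lB^{1/2}e$ for some $e$ with $|e|\le1$. Using (7),
$$
\operatorname{tr}(AI_l)\le\sum_ix_{li}\,v_{li}^\top Av_{li}\le\frac{\sigma_l^2\beta^2}4\le\Big(1-\frac1N\Big)\sigma_l^2\,\frac{\Psi^2}d.
$$
Summed over $l$, the right-hand side is $T^2D\Psi^2/d=a^2\Psi^2$.

Keeping $G$ fixed gives an upper bound on $\Psi$ at later times. So its upper right derivative satisfies
$$
\frac12\frac{d^+}{dt}\Psi^2\le(a-2T)\Psi^2+\frac1a\sum_l\operatorname{tr}\big((bW+W_l)I_l\big)\le2(a-T)\Psi^2.
$$
Thus $\Psi(t)\le\Psi(0)e^{2(a-T)t}$.

Finally, (6) gives $V^\top V=\sum_{k,i}v_{ki}v_{ki}^\top\preceq CW$, and (7) gives $\det W\le C\Psi^d$. Hence $\det(V^\top V)^{1/2}\le Ce^{d(a-T)t}$, which is the claim. ∎

### Dimension and Entropy

*Proof of Theorem 1.* The map $y\mapsto x$ is Lipschitz and sends trajectories to trajectories. It therefore suffices to bound the dimension and entropy of $\tilde{\mathcal A}$.

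Fix $t>0$ and $\theta\in(0,1]$. For all small $r$, the map $\phi^t$ sends any subset of $K_R$ of diameter at most $r$ into a rectangular box with half-sides $(\omega_j+\theta)r$. Here the singular values are taken at a point of the subset. Cut this box into cubes of diameter $\theta r$. By Lemma 3, the number of cubes is at most
$$
(5\sqrt n)^n\prod_j\max(1,\omega_j/\theta)\le C\max_{0\le d\le n}\theta^{-d}e^{Tt(\sqrt{Dd}-d)}.\tag{8}
$$

For the dimension, take $\theta=e^{-Tt/2}$. Since $\sqrt{Dd}-d\le(D-d)/2$, the bound (8) is at most $C\theta^{-D}$. As $\phi^t(\tilde{\mathcal A})=\tilde{\mathcal A}$, the covering numbers of $\tilde{\mathcal A}$ satisfy $\mathcal C(\theta r)\le C\theta^{-D}\mathcal C(r)$ for all small $r$. Iterating gives
$$
\dim\tilde{\mathcal A}\le D+\frac{2\ln C}{Tt}.
$$
Now let $t\to\infty$.

For the entropy, take $\theta=1$. Since $\sqrt{Dd}-d\le D/4$, the bound (8) is at most $Ce^{TtD/4}$. Start from a cover of $K_R$ by sets of diameter at most $r$, and subdivide after each application of $\phi^t$. After $j$ applications the number of pieces has grown by a factor of at most $(Ce^{TtD/4})^j$. Each piece has images of diameter at most $r$ at times $0,t,\dots,jt$. Hence
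$$
h(K_R)\le\frac{TD}4+\frac{\ln C}t.
$$
Letting $t\to\infty$ gives $h(\tilde{\mathcal A})\le h(K_R)\le TD/4$. ∎

*Proof of Proposition 1.* Define the attractor, $V$, $v_{ki}$ and $I_l$ as before, using iterates of the update. Put
$$
I=\sum_lI_l,\qquad a=T\sqrt{D'/d},\qquad\beta=1-\alpha T,\qquad\rho=\beta+\alpha a.
$$
Start from $S=(\min_k\sigma_k)^{-2}\mathrm{Id}$, and update it by $S'=\rho\,(\beta S+\frac\alpha aI)$.

For $w=\langle\xi,v_{ki}\rangle$ and $J=\xi^\top I\xi$, Cauchy–Schwarz gives
$$
w'^2\le\big(\beta|w|+\alpha\sigma_k\sqrt J\big)^2\le\rho\Big(\beta w^2+\frac\alpha a\sigma_k^2J\Big).
$$
By induction $v_{ki}v_{ki}^\top\preceq\sigma_k^2S$, and so $\operatorname{tr}(S^{-1}I)\le\sum_k\sigma_k^2=a^2d$. The arithmetic–geometric mean inequality then gives
$$
\frac{\det S'}{\det S}\le\rho^d(\beta+\alpha a)^d=\rho^{2d}\le e^{2\alpha T(\sqrt{D'd}-d)}.
$$
Since $V^\top V\preceq CS$, Lemma 3 holds with $D'$ in place of $D$, where each step counts as time $\alpha$. The covering argument did not use invertibility, so it applies unchanged. ∎

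### Prediction

*Proof of Corollary 3.* For positive integers $R$ and $J$, let $Y_{R,J}$ be a smallest set of initial conditions whose trajectories approximate every trajectory from $K_R$ to within $1/R$ up to time $J/\nu$. For large $R$ we showed that $h(K_R)\le TD/4$. Hence, as $J\to\infty$,
$$
\ln|Y_{R,J}|\le\frac{JTD}{4\nu}+o(J).
$$

Give each point of each $Y_{R,J}$ a prior weight proportional to $(RJ)^{-2}|Y_{R,J}|^{-1}$. Let $\hat x(j)$ be the posterior mean of $x(j/\nu)$ given the first $j-1$ observations.

By the chain rule, the total expected error of the first $J$ forecasts is the divergence between the true law of the observations and their law under the prior mixture. Take $R$ so large that $K_R$ contains the true initial condition, and keep only a mixture component that approximates its trajectory. Under this component, the log-probability of each observation is within $2/R$ of the true one. The divergence is therefore at most
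$$
\ln|Y_{R,J}|+2\ln(RJ)+C+\frac{2J}R.
$$
Divide by $J$, let $J\to\infty$, and then let $R\to\infty$. Since $D\le\kappa^2$, the claim follows. ∎
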